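# The Optimal Trade-off between Gradients and Preconditioner Products for Convex and Ill-Conditioned Quadratic Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact preconditioning (Liu, Feng and Yin, 2019) speeds up SVRG and Katyusha X on a strongly convex sum of $n$ smooth functions by multiplying vectors with a fixed preconditioner $M$. Let $\kappa$ be the condition number of the problem under the $M$-norm, let $\chi$ be the condition number of $M$, and let one product with $M$ cost $w\ge1$ component gradients. Their complexity bounds are at least of order $w\sqrt{\kappa\chi}$. For convex components, in high dimension and up to logarithmic factors, we prove that the optimal cost over all randomized algorithms is
$$n+\sqrt{n\kappa}+\sqrt{\min\{n,w,\kappa\}\,\kappa\chi}.$$
This follows from a lower bound that trades gradients against products, and from a new algorithm that attains it. The same formula holds for nonconvex quadratic components when $\chi\ge\kappa^6$. It holds for arbitrary smooth components when $\kappa=O(1)$, and also when $n\le\min\{w,\kappa\}$ and $\chi\ge n\kappa$. In these regimes nonconvex components are no harder than convex ones, and the factor $n^{3/4}$ of Katyusha X drops to at most $\sqrt n$.

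## 1. Introduction

Regularized empirical risk minimization leads to objectives of the form
$$F(x)=f(x)+\psi(x)=\frac1n\sum_{i=1}^nf_i(x)+\psi(x),\qquad x\in\mathbb R^d. \tag{1.1}$$
Here the $f_i$ are smooth, their average is strongly convex, and $\psi$ is convex with a cheap proximal mapping.

Suppose that a matrix $M\succ0$ with condition number $\chi$ reduces the condition number of the problem to $\kappa$. The Euclidean condition number can then be as large as $\kappa\chi$. Liu, Feng and Yin (2019) run SVRG and Katyusha X in the $M$-norm and solve each proximal subproblem with $\tilde O(\sqrt\chi)$ products with $M$. They charge $w=d$ gradients for a product, and note that it is often cheaper. For $\kappa=O(1)$ their cost is $\tilde O(n+w\sqrt\chi)$.

That analysis compares one upper bound with another. We ask for the least possible cost in the same accounting, and in particular how many products are worth buying at price $w$.

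### 1.1 Related Work

Let $\kappa_f$ be the Euclidean condition number. Accelerated versions of SVRG (Johnson and Zhang, 2013) need $\tilde O(n+\sqrt{n\kappa_f})$ gradients for convex components and $\tilde O(n+n^{3/4}\sqrt{\kappa_f})$ for nonconvex ones (Allen-Zhu, 2017; 2018). The first bound is optimal (Woodworth and Srebro, 2016; Lan and Zhou, 2018). Zhou and Gu (2019) match the second for linear-span methods under mean-square smoothness. Peng et al. (2026) prove lower bounds for nonconvex and PL finite sums under individual smoothness. These lower bounds do not assume that a good preconditioner exists, and they do not count products with one.

For a single quadratic, randomized algorithms need $\Omega(\sqrt{\kappa_f}\ln\frac1\varepsilon)$ matrix–vector products (Dereziński et al., 2026; Shamir, 2026), which sharpens Braverman et al. (2020). We need a version that survives direct sums, and we prove it by combining Nesterov's (2004) chain with pointer chasing (Nisan and Wigderson, 1993). Direct sums are standard in finite-sum lower bounds.

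The closest upper bound is due to Jain et al. (2018). For unregularized least squares, their rate in terms of a statistical condition number is $\tilde O(\kappa\sqrt\chi)$ in our notation, and it uses no preconditioner. One endpoint of our trade-off extends this rate to all smooth convex finite sums with a regularizer. Preconditioners built from samples are analyzed by Hendrikx et al. (2020) and Frangella et al. (2023), with rates that depend on further regularity of the Hessians. For sums of two smooth convex functions, gradient sliding attains the optimal count for both oracles at once (Lan and Ouyang, 2022). We show that this is impossible for gradients and preconditioner products.

Our algorithm borrows several ideas:

- momentum at several time scales (Lucas et al., 2019);
- the multipliers of Zames and Falb (1968), brought to optimization by Lessard et al. (2016);
- nested and binary-tree gradient estimators (Zhou et al., 2018; Asi et al., 2021);
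- the moving proximal center of Catalyst (Lin et al., 2015);
- Hessian-driven damping (Alvarez et al., 2002).

### 1.2 Our Contributions

1. We prove that, in high dimension, every randomized algorithm using $G$ gradients and $P$ products satisfies $G+NP=\Omega(\sqrt{N\kappa\chi}\ln\frac1\varepsilon)$ for every integer $1\le N\le\min\{n,\kappa\}$. This already holds for convex quadratics (Theorem 1).
2. For convex components we match the resulting cost bound for all $n,w,\kappa,\chi$, up to logarithms (Theorems 2 and 4). The factor $w$ of inexact preconditioning improves to $\sqrt{\min\{n,w,\kappa\}}$ and no further.
3. We obtain the same optimal cost for nonconvex quadratic components when $\chi\ge\kappa^6$. The new device is a regularizer built from squares of sampled Hessians.
4. For arbitrary smooth components we obtain $\tilde O(n+\kappa^2\sqrt\chi)$ and $\tilde O(n\kappa+\sqrt{n\kappa\chi})$ gradients with no access to $M$ (Theorem 3). In particular, when $\kappa=O(1)$, the existence of $M$ gives the optimal cost $\tilde O(n+\sqrt\chi)$.

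## 2. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_B^2=x^TBx$ for $B\succeq0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

After rescaling $M$ and $F$, the setting of Liu et al. is as follows. Our $\kappa$ and $\chi$ are upper bounds on their $\kappa_f^M$ and $\kappa(M)$. We take $\chi\ge2$ and an integer $\kappa\ge2$, and we put $\bar N=\min\{n,\kappa\}$.

**Assumption 1.**

1. $\chi^{-1}I\preceq M\preceq I$.
2. $\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}\le\kappa\|x-y\|_M$ for all $i,x,y$.
3. $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_M^2$ for all $x,y$.
4. $\psi$ is proper, closed and convex.

The *general class* consists of all such instances. In the *convex class* every $f_i$ is convex. In the *quadratic class* every $f_i$ is quadratic, with a possibly indefinite Hessian $H_i$.

**Definition 1.** An algorithm is given $n,d,\kappa,\chi,\psi$, a point $x^0\in\operatorname{dom}\psi$, and $\varepsilon\in(0,10^{-5}]$. It adaptively makes *gradient queries* $(i,x)\mapsto(f_i(x),\nabla f_i(x))$ and *product queries* $x\mapsto Mx$. It *solves* a class if, on every instance, its output satisfies
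$$F(\hat x)-F(x^*)\le\varepsilon\,(F(x^0)-F(x^*))$$
with probability at least $3/4$. We write $G$ and $P$ for its worst-case expected numbers of gradient and product queries. Its *cost* at price $w\ge1$ is $G+wP$.

**Remark 1.**

1. The matrix $M$ is accessed only through products, as in the inner solver analyzed by Liu et al. Our bounds on $P$ do not apply if linear systems in $M$ can be solved for free.
2. The notation $\tilde O$ hides one factor $\ln\frac1\varepsilon$ and powers of $\ln(n\kappa\chi)$. For the quadratic class only, it also hides powers of $\ln(2d)$.

## 3. Proposed Algorithms

The method has three ingredients.

1. We solve no subproblems. Instead we tie $x$ to a slowly moving center $z$ by a penalty $\frac12\|x-z\|_B^2$. The matrix $B=\sum_\alpha B_\alpha$ may contain a multiple of $M$ and squares of sampled Hessians. Up to logarithms, the term $B_\alpha$ is evaluated once in $\tau_\alpha$ steps.
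2. We use momentum at all dyadic time scales. The descent inequality then controls the Bregman divergences between all pairs of iterates.
3. We estimate gradients on the same time scales, so that these divergences pay for the variance.

**Parameters.** Fix an integer $1\le N\le\bar N$ and put $\ell=\kappa/N$. If $N=n$, let $i_j=j$. Otherwise draw $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,n\}$, once for the whole run.

| Setting | $\lambda$ | $\beta$ | $\rho$ | Terms $(B_\alpha,\tau_\alpha)$ |
|---|---|---|---|---|
| (a) convex | $N\kappa$ | $\ell$ | $1$ | $(\ell M,N)$ if $N<\bar N$; otherwise none |
| (b) quadratic | $N\kappa$ | $3\lambda$ | $16\ln(8d\kappa^2)$ | those of (a), and $\big(H_{i_j}^2/(\ell j^2),\,j\big)$ for $1\le j\le N$ |
| (c) general | $\kappa^4$ | $1$ | $1$ | none |
| (d) general, damped | $n\kappa$ | $1$ | $1$ | none |

For quadratics, Assumption 1 gives $H_i^2\preceq H_iM^{-1}H_i\preceq\kappa^2M$. Hence every setting satisfies
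$$\kappa\le\lambda,\qquad1\le\beta\le3\lambda,\qquad0\preceq B_\alpha\preceq\lambda\tau_\alpha^{-2}I,\qquad B\preceq\beta M. \tag{3.1}$$

Let $\Gamma=\lceil C_0\rho\ln^8(\lambda\chi\rho)\rceil$ for a large absolute constant $C_0$. Let $T$ be the power of two in $[\Gamma\sqrt{\lambda\chi},\,2\Gamma\sqrt{\lambda\chi})$, and put
$$J=\log_2T+2,\qquad\Lambda=\Gamma\lambda,\qquad\Lambda'=\frac{\Lambda\chi}\beta,\qquad\varphi=\frac1{2^{14}J^3T}.$$
Since $J\le C(\ln(\lambda\chi\rho)+\ln C_0)$, the choice of $C_0$ makes $\Gamma/(\rho J^8)$ exceed any prescribed absolute constant.

**A multiscale derivative.** All sequences are constant for $t\le0$, and $\Delta y_t=y_t-y_{t-1}$. Let $h$ range over the $J$ values $1,2,4,\dots,2T$. With $0^0=1$, define
$$a_j=\sum_hh^{-2}(1-1/h)^{j-1},\qquad A_i=\sum_{j>i}a_j=\sum_hh^{-1}(1-1/h)^i,$$
$$(\mathcal Dy)_t=\sum_{j\ge1}a_j(y_t-y_{t-j})=\sum_{i\ge0}A_i\,\Delta y_{t-i}. \tag{3.2}$$
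These weights satisfy
$$1\le A_0<2,\qquad\sum_{i\ge0}A_i=J,\qquad a_1\ge1,\qquad a_j\ge\frac1{32j^2}\quad(1\le j\le T). \tag{3.3}$$
For the last bound, keep only the term with $2j\le h<4j$.

> **Algorithm 1 (one epoch).** Input: $x_0$.
>
> 1. Set $z_0=x_0$ and $g_0=\nabla f(x_0)$. For all $t\ge0$, write $\bar x_t=2x_{t-1}-x_{t-2}$ and $\bar z_t=2z_{t-1}-z_{t-2}$.
> 2. For $t=1,\dots,T$, compute $g_t$ by Procedure 1, and define $x_t,z_t$ by
> $$0\in\Lambda(\mathcal D^2x)_t+g_t+\partial\psi(x_t),\qquad\Lambda'(\mathcal D^2z)_t=\bar x_t-\bar z_t. \tag{3.4}$$
> 3. Output the average of $x_1,\dots,x_T$ with weights proportional to $A_{T-t}+\varphi$.

Let $h(t)$ be the largest power of two that divides $t$. We call it the *level* of $t$.

> **Procedure 1 (estimate of $\nabla f(\bar x_t)+B(\bar x_t-\bar z_t)$).** Put $h=h(t)$.
>
> 1. Let $\xi$ be the average of $\nabla f_i(\bar x_t)-\nabla f_i(\bar x_{t-h})$ over $\Gamma h$ independent uniform indices if $h<n$, and over all $n$ indices otherwise.
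> 2. Put $r=(\bar x_t-\bar z_t)-(\bar x_{t-h}-\bar z_{t-h})$. Independently for each $\alpha$, with probability $p_\alpha=\min\{1,\Gamma h/\tau_\alpha\}$, add $B_\alpha r/p_\alpha$ to $\xi$.
> 3. Return $g_t=g_{t-h}+\xi$.

**Remark 2.**

1. The vector $(\mathcal D^2x)_t$ equals $A_0^2x_t$ plus known terms. Thus (3.4) is one Euclidean proximal step for $x_t$ and an explicit update for $z_t$.
2. The operator $\mathcal D$ is a sum of $J$ exponential moving averages, so an epoch needs to store only $O(J)$ vectors.
3. For a quadratic, $H_ir=\nabla f_i(r)-\nabla f_i(0)$. So $H_i^2r$ costs three gradient queries.

For nonquadratic components, the next variant imitates a squared Hessian with four gradients. It requires no second derivatives.

> **Algorithm 2 (one epoch, setting (d)).** Input: $x_0$. Define $\bar x_t$ and $g_t$ as above, with $B=0$. For $t=1,\dots,T$:
>
> 1. Draw a fresh uniform index $i$ and a uniform $\theta\in[0,1]$. Put
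> $$c_t=\nabla f_i(\bar x_t)-\nabla f_i(\bar x_{t-1}),\quad y=\bar x_{t-1}+\theta\Delta\bar x_t,\quad q_t=\nabla f_i\Big(y+\frac{c_t}{2\kappa}\Big)-\nabla f_i(y).$$
> 2. Define $x_t$ by $0\in\Lambda(\mathcal D\Delta x)_t+g_t+nq_t+\partial\psi(x_t)$.
>
> Output the average of $x_1,\dots,x_T$ with weights proportional to $\mathbf 1_{t=T}+\varphi$.

## 4. Main Theory

We first state the lower bound, then the convergence results, and finally compare them. The proofs are in the appendices.

**Theorem 1.** *Let $d\ge d_0$, where $d_0$ is a suitable polynomial in $n,\kappa,\chi,\ln\frac1\varepsilon$. Every algorithm that solves the instances with convex quadratic components and $\psi=0$ satisfies $G\ge c(n+\sqrt{n\kappa})$ and*
$$G+NP\ge c\sqrt{N\kappa\chi}\,\ln\frac1\varepsilon\qquad\text{for all }N=1,\dots,\bar N. \tag{4.1}$$

**Corollary 1.** *In the setting of Theorem 1,*
$$G\ge c\sqrt{\bar N\kappa\chi}\,\ln\frac1\varepsilon\qquad\text{or}\qquad\Big(G+\sqrt{\kappa\chi}\,\ln\frac1\varepsilon\Big)P\ge c\,\kappa\chi\ln^2\frac1\varepsilon .$$

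The upper bounds follow from a contraction over one epoch.

**Lemma 1.** *Under Assumption 1, consider one of the following.*

- *(a) Algorithm 1 in setting (a), with convex components and $N\chi\ge\bar N$.*
- *(b) Algorithm 1 in setting (b), with quadratic components and $\chi\ge\kappa^6$.*
- *(c) Algorithm 1 in setting (c).*
- *(d) Algorithm 2, with $\chi\ge n\kappa$.*

*For every $x_0\in\operatorname{dom}\psi$, the output $x^+$ satisfies*
$$\mathbb E[F(x^+)-F(x^*)]\le(1-2^{-16}J^{-4})\,(F(x_0)-F(x^*)). \tag{4.2}$$
*In case (b), this holds conditionally on $i_1,\dots,i_N$, on an event of probability at least $7/8$ that does not depend on $x_0$.*

**Theorem 2.** *Let $1\le N\le\bar N$. Repeating Algorithm 1 solves the convex class if $N\chi\ge\bar N$, and the quadratic class if $\chi\ge\kappa^6$, with*
$$G=\tilde O\big(n+\sqrt{N\kappa\chi}\big),\qquad P=\tilde O\big(\sqrt{\kappa\chi/N}\big).$$
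*If $N=\bar N$, then $P=0$.*

Under these hypotheses, and once $\sqrt{N\kappa\chi}\ge n$, Theorem 2 and Corollary 1 describe the same curve up to logarithms. The curve is $GP\approx\kappa\chi$ until $G$ reaches $\sqrt{\bar N\kappa\chi}$, at which point products become unnecessary.

**Theorem 3.** *The general class can be solved with $P=0$ and*
$$G=\tilde O\Big(\min\big\{n+\kappa^2\sqrt\chi,\ \ n\kappa+\sqrt{n\kappa\chi}\big\}\Big).$$

In both theorems the number of proximal steps obeys the same bound as $G$.

**Theorem 4.** *Let $w\ge1$ and $d\ge d_0$. The least cost $G+wP$ is*
$$\tilde\Theta\Big(n+\sqrt{n\kappa}+\sqrt{\min\{n,w,\kappa\}\,\kappa\chi}\Big) \tag{4.3}$$
*for each of the following:*

1. *the convex class;*
2. *the quadratic class, if $\chi\ge\kappa^6$;*
3. *the general class, if $\kappa=O(1)$;*
4. *the general class, if $n\le\min\{w,\kappa\}$ and $\chi\ge n\kappa$.*

*The upper bounds hold in every dimension.*

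**Remark 3.**

1. In the analysis of Liu et al., an epoch of length $m$ uses at least $m\sqrt\chi$ products. The guaranteed decrease in the logarithm of the error is $O(m^{1/4}/\sqrt\kappa)$ for iPreKatX and $O(\sqrt m/\kappa)$ for iPreSVRG. Both complexity bounds are therefore at least of order $w\sqrt{\kappa\chi}$, for every $m$.
2. At their price $w=d$, Theorem 4 replaces the factor $d$ by $\sqrt{\min\{n,d,\kappa\}}$. For $\kappa=O(1)$ it disappears. The range in which $\tilde O(n)$ gradients suffice then grows from $\chi\lesssim n^2/d^2$ to $\chi\lesssim n^2$.

## 5. Conclusions and Future Work

Up to logarithms and in high dimension, we have determined what products with a preconditioner are worth for convex finite sums. The same answer holds for nonconvex components in three regimes. Our logarithmic factors are large, and we make no claim about practical speed.

Three questions remain open. (a) Does (4.3) hold for the whole general class once $\chi$ exceeds a fixed power of $\kappa$? Theorem 3 leaves a gap polynomial in $\kappa$. (b) What is the optimal cost for nonconvex quadratics when $\chi<\kappa^6$? We have not optimized this threshold. (c) What is the optimal cost in low dimension?

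## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
- F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl., 2002.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Z. Frangella, P. Rathore, S. Zhao, M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023.
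- P. Friz, N. Victoir. A variation embedding theorem and applications. J. Funct. Anal., 2006.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.
- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
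- Y. Liu, F. Feng, W. Yin. Acceleration of SVRG and Katyusha X by inexact preconditioning. ICML, 2019. arXiv:1905.09734.
- J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.
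- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## A. Proof of Theorem 1 and Corollary 1

Let $U_1,\dots,U_m$ be independent Haar-distributed orthogonal matrices of size $D=4m^2+2m$. Fix a unit vector $b_0$ and put $b_j=U_jb_{j-1}$. In one *round*, a procedure chooses vectors $p_j,p_j'$ for all $j$ and receives all the vectors $U_jp_j$ and $U_j^Tp_j'$.

**Lemma 2.** *Let $1\le j\le m$. If a vector $y$ with $\|y\|\le1$ is computed in at most $j-1$ rounds, then $\mathbb E\langle y,b_j\rangle^2\le1/4$.*

*Proof.* We may assume that the procedure is deterministic and uses exactly $j-1$ rounds. We also reveal all of $U_r$ after round $r$, so that $b_r$ is then known.

For $k>r$, let $V_k^r$ be the span of the vectors $p_k$ and $U_k^Tp_k'$ from the first $r$ rounds. Its dimension is at most $2r$. Given the history, the matrices $U_k$ with $k>r$ are independent, and each is uniform among the orthogonal maps with the observed restriction to $V_k^r$. This follows by induction from the invariance of Haar measure, since each answer fixes one matrix on at most one more direction.

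Let $\pi_r$ be the squared norm of the projection of $b_r$ onto $V_{r+1}^r$, so $\pi_0=0$. Condition on the history after round $r-1$. Then $b_r=b'+b''$, where $b'$ is known and $\|b'\|^2=\pi_{r-1}$. The vector $b''$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $4m^2$.

Conditioning further on $U_{r+1}$ determines $V_{r+1}^r$ and leaves the law of $b''$ unchanged. Therefore
$$\mathbb E\pi_r\le\mathbb E\pi_{r-1}+\frac{2r}{4m^2}.$$
The same decomposition of $b_j$ gives
$$\mathbb E\langle y,b_j\rangle^2\le\mathbb E\pi_{j-1}+\frac1{4m^2}\le\frac{j(j-1)+1}{4m^2}\le\frac14.\qquad\square$$

*Proof of Theorem 1.* Replacing $N$ by $\max\{1,\lfloor N/2\rfloor\}$ changes only the constant in (4.1). So assume $N\le\min\{n,\kappa/2\}$.

**The instance.** Choose $N$ disjoint groups of $\lfloor n/N\rfloor$ components. Each group is a fraction $\nu\ge1/(2N)$ of all components, so $\kappa\nu\ge1$. Put $\mu=1/\chi$, and define $\zeta=e^{-\gamma}\in(0,1)$ by
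$$\frac{(1-\zeta)^2}{\zeta}=\frac{8\mu}{\kappa\nu}. \tag{A.1}$$
The left side is $4\sinh^2(\gamma/2)\ge\gamma^2$, so $\gamma\le\min\{3,\,4\sqrt{N\mu/\kappa}\}$. Set
$$k=\Big\lfloor\frac1{2\gamma}\ln\frac1{16\varepsilon}\Big\rfloor,\qquad m=2k-1.$$
Since $\varepsilon\le10^{-5}$, we have $k\ge1$ and $16\varepsilon\le\zeta^{2k}\le16e^6\varepsilon\le1/2$.

The variable $x$ consists of $N$ blocks $x^a=(x_0^a,\dots,x_m^a)$ with $x_j^a\in\mathbb R^D$. Each block has its own independent matrices $U_j^a$ and vectors $b_j^a$. Define
$$Q_a(x)=\frac18\Big(\sum_{j=1}^m\|x_j^a-U_j^ax_{j-1}^a\|^2+(1-\zeta)\|x_m^a\|^2\Big),\qquad x^TMx=\sum_aQ_a(x)+\mu\|x\|^2.$$
For $i$ in group $a$, let
$$f_i(x)=\frac\kappa2Q_a(x)+\frac\mu2\|x\|^2-\frac\mu{1-\zeta}\sum_{a'}\langle b_0,x_0^{a'}\rangle.$$
For $i$ in no group, omit the first term.

Since $0\le Q_a(x)\le\frac12\|x^a\|^2$, we have $\chi^{-1}I\preceq M\preceq I$. Also $0\preceq\nabla^2f_i\preceq\kappa M$, and $\nabla^2f\succeq M$ because $\kappa\nu\ge1$. Thus Assumption 1 holds.

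By (A.1), the gradient of $f$ vanishes at $(x^*)_j^a=\zeta^jb_j^a$. We start at the origin, where the gap is $N\mu/(2(1-\zeta))$. Since $f$ is $\mu$-strongly convex, a successful output satisfies
$$(1-\zeta)\|\hat x-x^*\|^2\le\varepsilon N. \tag{A.2}$$

**Counting queries.** Let $R_a$ be the number of product queries plus the number of gradient queries to group $a$. Given the other blocks, each such query can be answered with one round on block $a$. All other queries need no round.

Fix $k\le j\le m$. Let $y=\hat x_j^a/\|\hat x_j^a\|$ if $R_a<k$ and $\hat x_j^a\ne0$, and let $y=0$ otherwise. This vector can be computed in $k-1$ rounds. On the event $R_a<k$,
$$\|\hat x_j^a-\zeta^jb_j^a\|^2\ge\zeta^{2j}\big(1-\langle y,b_j^a\rangle^2\big).$$
Write $\sigma_a=\Pr(\text{success and }R_a<k)$. Taking expectations on the success event, Lemma 2 and (A.2) give
$$(1-\zeta)\sum_{j=k}^m\zeta^{2j}\cdot\sum_a\Big(\sigma_a-\frac14\Big)\le\varepsilon N.$$
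The first factor equals $\zeta^{2k}(1-\zeta^{2k})/(1+\zeta)\ge4\varepsilon$. Hence $\sum_a\sigma_a\le N/2$. Success has probability at least $3/4$, so $\sum_a\Pr(R_a\ge k)\ge N/4$. It follows that
$$G+NP\ge\sum_a\mathbb ER_a\ge\frac{Nk}4\ge c\sqrt{N\kappa/\mu}\,\ln\frac1\varepsilon,$$
which is (4.1).

**The bound on $G$ alone.** Use the same components with $\mu=1$, and take $M=I$. Assumption 1 holds because $\kappa/2+1\le\kappa$. Products now need no rounds, so $G\ge c\sqrt{\bar N\kappa}$.

Next take $M=I$ and $f_i(x)=\frac12\|x\|^2-ns_ix_i$ on $\mathbb R^n$, with independent uniform signs $s_i$. Starting from the origin, success forces $|\hat x_i-s_i|<1$ for at least $(1-\varepsilon)n$ indices. Given that $f_i$ is never queried, this inequality has probability at most $1/2$. Thus $\frac34(1-\varepsilon)n\le(n+G)/2$, and $G\ge n/3$. The two bounds together give $G\ge c(n+\sqrt{n\kappa})$.

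All dimensions used are polynomial in $n,\kappa,\chi,\ln\frac1\varepsilon$. For larger $d$, add coordinates on which $M$ and every Hessian are the identity. $\square$

*Proof of Corollary 1.* Let $c$ be the constant in (4.1), and put $L=\sqrt{\kappa\chi}\ln\frac1\varepsilon$. Suppose $G\le\frac c2\sqrt{\bar N}L$, and take the least $N\ge1$ with $G\le\frac c2\sqrt NL$. Then (4.1) gives $P\ge cL/(2\sqrt N)$. Minimality gives $G\ge\frac c2\sqrt{N-1}\,L$, so $G+L=\Omega(\sqrt NL)$. Multiply the two bounds. $\square$

## B. Proof of Lemma 1(a)–(c)

We prove a descent inequality with a nonnegative surplus $S$, and then show that the sampling error costs at most $\mathbb ES/8$. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

### B.1 Sequences

For a sequence $y$ in a Euclidean space, put
$$\mathcal E(y)=\sum_t\sum_{j\ge1}a_j\|y_t-y_{t-j}\|^2,\qquad[y]^2=\max_{0\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\|y_{t_i}-y_{t_{i-1}}\|^2.$$

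**Lemma 3.** *The following hold, also for positive semidefinite inner products.*

1. $\sum_{t=s}^{s'}(\mathcal Dy)_t=\sum_iA_i(y_{s'-i}-y_{s-1-i})$. *In particular,* $\sum_t(\mathcal Dy)_t=\sum_tA_{T-t}(y_t-y_0)$.
2. $\sum_t\|\Delta y_t\|^2\le\sum_t\|(\mathcal Dy)_t\|^2$.
3. *If $y_0=0$, then* $\sum_t\langle(\mathcal Dy)_t,y_t\rangle\ge\frac12\mathcal E(y)$.
4. $[y]^2\le512J^2\mathcal E(y)$.

*Proof.* Item 1 follows by telescoping (3.2).

For item 2, write $\mathcal Dy=\sum_hy^h$, where $y_0^h=0$ and $y_t^h=(1-1/h)y_{t-1}^h+\Delta y_t/h$. Then
$$\sum_t\langle y_t^h,\Delta y_t\rangle=h\sum_t\|y_t^h\|^2-(h-1)\sum_t\langle y_t^h,y_{t-1}^h\rangle\ge0.$$
Since $y^1=\Delta y$, we get $\sum_t\langle(\mathcal Dy)_t,\Delta y_t\rangle\ge\sum_t\|\Delta y_t\|^2$. Now apply Cauchy–Schwarz.

For item 3, use $2\langle y_t-y_{t-j},y_t\rangle=\|y_t-y_{t-j}\|^2+\|y_t\|^2-\|y_{t-j}\|^2$, and apply item 1 to the sequence $\|y_t\|^2$.

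Item 4 is a discrete variation embedding; compare Friz and Victoir (2006). For an integer interval $I\subseteq[0,T]$, let $y_I$ be the mean of $y$ on $I$, and put
$$E_I=\sum_{s<t,\ s,t\in I}\frac{\|y_t-y_s\|^2}{(t-s)^2}.$$
If $I'\subseteq I$ and $|I'|\ge|I|/2$, Jensen's inequality gives
$$\|y_{I'}-y_I\|^2\le\frac2{|I|^2}\sum_{s,t\in I}\|y_t-y_s\|^2\le4E_I.$$
At most $J$ such halvings lead from $I=[s,t]$ to either endpoint. Hence $\|y_t-y_s\|^2\le16J^2E_{[s,t]}$. The intervals $[t_{i-1},t_i]$ share no pair of distinct points, and $E_{[0,T]}\le32\mathcal E(y)$ by (3.3). Summing proves item 4. $\square$

### B.2 The descent inequality

Write $u=(x,z)$, $\bar u_t=(\bar x_t,\bar z_t)$ and $u^*=(x^*,x^*)$. Superscripts $x$ and $z$ select the two parts of such a vector. Define
$$\mathbf f(u)=f(x)+\tfrac12\|x-z\|_B^2,\qquad\mathbf F(u)=\mathbf f(u)+\psi(x),\qquad\|u\|_W^2=\Lambda\|x\|^2+\Lambda'\|z\|_B^2,$$
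$$\mathsf D(u,u')=\mathbf f(u)-\mathbf f(u')-\langle\nabla\mathbf f(u'),u-u'\rangle,\qquad\delta_t=\mathbf F(u_t)-F(x^*).$$
Then $\delta_t\ge F(x_t)-F(x^*)$, with equality at $t=0$. By (3.1) and $\Gamma\ge48$,
$$0\le\mathsf D(u,u')\le4\lambda\|x-x'\|^2+\|z-z'\|_B^2\le\tfrac1{12}\|u-u'\|_W^2, \tag{B.1}$$
$$\|u_0-u^*\|_W^2\le2\Lambda\chi\|x_0-x^*\|_M^2\le4\Lambda\chi\delta_0. \tag{B.2}$$

Put
$$v=\mathcal Du,\qquad m_t=v_t+\varphi(u_t-u^*),\qquad e_t=g_t-\nabla_x\mathbf f(\bar u_t).$$
A subscript $W$ indicates that the $W$-seminorm is used. The surplus is
$$S=\mathcal E_W(v)+\sum_t\sum_{j\ge1}a_j\mathsf D(u_{t-j},\bar u_t)+\varphi\sum_t\mathsf D(u^*,\bar u_t).$$

Let $V=[v]_W$. Since $v_0=0$, we have $\|v_t\|_W\le V$. Apply Lemma 3(4) to $v$, and Lemma 3(2) to $u$ and to $\Delta u$. Using $u_t-\bar u_t=\Delta^2u_t$, (B.1) and $a_1\ge1$, we obtain
$$V^2\le512J^2S,\qquad\sum_t\|\Delta u_t\|_W^2\le TV^2,\qquad\sum_t\mathsf D(u_t,\bar u_t)\le\tfrac1{12}\mathcal E_W(v). \tag{B.3}$$
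In particular, $\sum_t\|\Delta u_t\|_W\le TV$.

**Lemma 4.** *With $\bar A=\sum_{i<T}A_i$, every run satisfies*
$$\sum_t(A_{T-t}+\varphi)\delta_t+\frac S8\le\Big(\bar A+\frac{\varphi T}2\Big)\delta_0-\sum_t\langle e_t,m_t^x\rangle.$$

*Proof.* By (3.4) and the convexity of $\psi$, every $y\in\operatorname{dom}\mathbf F$ satisfies
$$\mathbf F(u_t)-\mathbf F(y)+\mathsf D(y,\bar u_t)\le\mathsf D(u_t,\bar u_t)-\langle(\mathcal Dv)_t,u_t-y\rangle_W-\langle e_t,x_t-y^x\rangle. \tag{B.4}$$
Take $y=u_{t-j}$ with weight $a_j$ and $y=u^*$ with weight $\varphi$, and sum over $j$ and $t$. The total weight for each $t$ is $A_0+\varphi\le3$. Lemma 3(1), Lemma 3(3) and (B.3) give
$$\sum_t(A_{T-t}+\varphi)\delta_t+\frac S4\le\bar A\delta_0-\varphi\sum_t\langle(\mathcal Dv)_t,u_t-u^*\rangle_W-\sum_t\langle e_t,m_t^x\rangle.$$

To bound the middle term, put $\hat v_t=\sum_iA_iv_{t-i}$. Then $\mathcal Dv=\Delta\hat v$, $\hat v_0=0$ and $\|\hat v_t\|_W\le JV$. Summation by parts gives
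$$\begin{aligned}
\varphi\Big|\sum_t\langle(\mathcal Dv)_t,u_t-u^*\rangle_W\Big|
&=\varphi\Big|\langle\hat v_T,u_T-u^*\rangle_W-\sum_t\langle\hat v_{t-1},\Delta u_t\rangle_W\Big|\\
&\le\varphi JV\|u_0-u^*\|_W+2\varphi JTV^2\\
&\le\frac S{16}+2^{11}\varphi^2J^4\|u_0-u^*\|_W^2+\frac S{16}.
\end{aligned}$$
The last step uses (B.3), Young's inequality and the definition of $\varphi$. By (B.2), the remaining term is at most $\varphi J\Lambda\chi\delta_0/(2T)$. This is at most $\varphi T\delta_0/2$, because $T^2\ge\Gamma\Lambda\chi\ge J\Lambda\chi$. $\square$

Call a map $\Phi$ into a Euclidean space *admissible* if $\|\Phi(u)-\Phi(u')\|^2\le2\mathsf D(u,u')$ for all $u,u'$. The linear maps
$$\Phi_1(u)=M^{1/2}x,\qquad\Phi_2(u)=B^{1/2}(x-z)$$
are admissible. For convex components, so is
$$\Phi_3(u)=(n\kappa)^{-1/2}\big(M^{-1/2}\nabla f_i(x)\big)_{i=1}^n.$$
Indeed, for a convex $f_i$ that is $\kappa$-smooth under $\|\cdot\|_M$, the quantity $\|\nabla f_i(x)-\nabla f_i(x')\|_{M^{-1}}^2$ is at most $2\kappa$ times its Bregman divergence.

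**Lemma 5.** *For every admissible $\Phi$,*
$$\varphi\sum_t\|\Phi(u_t)-\Phi(u^*)\|^2\le5S,\qquad[\Phi(u)]^2+[\Phi(\bar u)]^2\le CJ^2S.$$

*Proof.* We have $\|\Phi(u_t)-\Phi(y)\|^2\le4\mathsf D(y,\bar u_t)+4\mathsf D(u_t,\bar u_t)$. Summing with the weights of Lemma 4 and using (B.3) gives
$$\mathcal E(\Phi(u))+\varphi\sum_t\|\Phi(u_t)-\Phi(u^*)\|^2\le5S.$$
Lemma 3(4) now bounds $[\Phi(u)]$. Finally,
$$[\Phi(\bar u)]\le[\Phi(u)]+2\Big(\sum_t\|\Phi(u_t)-\Phi(\bar u_t)\|^2\Big)^{1/2},$$
and the last sum is at most $S/6$. $\square$

### B.3 The sampling error

Let $\mathbb E_s$ denote expectation given everything drawn before step $s$. Let $\eta_s=\xi-\mathbb E_s\xi$ be the error made by Procedure 1 at step $s$. Then $e_0=0$ and $e_t=e_{t-h(t)}+\eta_t$. So $\eta_s$ occurs in $e_t$ exactly when $t$ lies in
$$I_s=[s,s+h(s))\cap[1,T].$$
Put $\mu_s=\sum_{t\in I_s}m_t$ and $\omega_s=\mu_s-\mathbb E_s\mu_s$. Since $\mathbb E_s\eta_s=0$,
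$$\mathbb E\sum_t\langle e_t,m_t^x\rangle=\mathbb E\sum_{s=1}^T\langle\eta_s,\omega_s^x\rangle. \tag{B.5}$$

Write $\sum_s^{(h)}$ for the sum over the steps of level $h$. Within one level, the intervals $I_s$ are disjoint, and so are the intervals $(s-h,s]$. We estimate level $h$ in the norm given by
$$R_h=\frac\lambda{h^2}I+M+\frac B{1+h^2/\Lambda'}.$$

**Lemma 6.** $\mathbb E\sum_s^{(h)}\|\omega_s^x\|_{R_h}^2\le CJ^4\,\mathbb ES$.

*Proof.* Conditional expectation is the best predictor in every quadratic seminorm, so we may compare it with any predictor known before step $s$.

First compare with $|I_s|m_{s-1}$. We have
$$\big\|\mu_s-|I_s|m_{s-1}\big\|_W\le h\max_{t\in I_s}\|m_t-m_{s-1}\|_W,$$
and $[m]_W\le V+\varphi TV\le2V$. Therefore
$$\mathbb E\sum\nolimits_s^{(h)}\|\omega_s\|_W^2\le4h^2\,\mathbb EV^2\le Ch^2J^2\,\mathbb ES. \tag{B.6}$$

Next compare with $0$. Let $\Phi$ be $\Phi_1$ or $\Phi_2$. Lemma 3(1), Minkowski's inequality and $\sum_iA_i=J$ give
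$$\sum\nolimits_s^{(h)}\Big\|\sum_{t\in I_s}\Phi(v_t)\Big\|^2\le J^2[\Phi(u)]^2.$$
Cauchy–Schwarz and $\varphi h\le1$ give
$$\sum\nolimits_s^{(h)}\Big\|\varphi\sum_{t\in I_s}\Phi(u_t-u^*)\Big\|^2\le\varphi\sum_t\|\Phi(u_t-u^*)\|^2.$$
By Lemma 5,
$$\mathbb E\sum\nolimits_s^{(h)}\|\Phi(\omega_s)\|^2\le CJ^4\,\mathbb ES. \tag{B.7}$$

The first term of $R_h$ is handled by (B.6), and the second by (B.7). For the third, use both, together with
$$\|\omega_s^x\|_B^2\le2\|\Phi_2(\omega_s)\|^2+2\|\omega_s\|_W^2/\Lambda'.\qquad\square$$

The three settings differ only in the next lemma.

**Lemma 7.** *In cases (a)–(c), every run and every level $h<n$ satisfy*
$$\sum\nolimits_s^{(h)}\frac1n\sum_{i=1}^n\|\nabla f_i(\bar x_s)-\nabla f_i(\bar x_{s-h})\|_{R_h^{-1}}^2\le C\rho hJ^2S.$$
*In case (b), this holds on an event of probability at least $7/8$ determined by $i_1,\dots,i_N$.*

*Proof.* **Case (a).** By Lemma 5 for $\Phi_3$, it suffices to show $R_h\succeq\frac\kappa{2h}M$. If $h\le N$, the first term of $R_h$ suffices, since $\lambda/h^2\ge\kappa/h$. If $h\ge\kappa$, the second term suffices. Otherwise $N<h<\bar N\le N\chi$. Then $B=\ell M$, and
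$$\frac\ell{1+h^2/\Lambda'}\ge\frac12\min\Big\{\frac\kappa N,\frac{\Gamma N\kappa\chi}{h^2}\Big\}\ge\frac\kappa{2h}.$$

**Case (c).** Here $R_h\succeq(\kappa^4/h^2+1)M\succeq(\kappa^2/h)M$. Apply Assumption 1(2) and Lemma 5 for $\Phi_1$.

**Case (b).** If $h\ge\kappa^2$, then $R_h\succeq(\kappa^2/h)M$, and we conclude as in case (c). So let $h<\min\{n,\kappa^2\}$. Since $\Lambda'=\Gamma\chi/3$, $T\le2\Gamma\kappa\sqrt\chi$ and $\chi\ge\kappa^6$, we have
$$h^2\le\Lambda',\qquad hT\le6\Lambda'.$$
From $\Delta\bar z_t=2\Delta z_{t-1}-\Delta z_{t-2}$ and (B.3),
$$\sum\nolimits_s^{(h)}\|\bar z_s-\bar z_{s-h}\|_B^2\le9h\sum_t\|\Delta z_t\|_B^2\le\frac{9hTV^2}{\Lambda'}\le54V^2.$$
Together with Lemma 5 for $\Phi_1$ and $\Phi_2$, this gives
$$\sum\nolimits_s^{(h)}\|\bar x_s-\bar x_{s-h}\|_{M+B}^2\le CJ^2S.$$
It therefore suffices to prove
$$\frac1n\sum_iH_iR_h^{-1}H_i\preceq C\rho h\,(M+B). \tag{B.8}$$

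Suppose first that $N=n$. Then $B\succeq\frac1{n\kappa}\sum_iH_i^2$ and $R_h^{-1}\preceq\frac{h^2}{n\kappa}I\preceq\frac h\kappa I$. These imply (B.8).

Now suppose $N<n$. Either $B\succeq\ell M$, or $N=\kappa$ and $\ell=1$. In both cases $M+B\succeq\ell M$. With $\theta=N^2/h^2$, we get $R_h\succeq\frac\ell2(M+\theta I)$. Put
$$Y_i=H_i(M+\theta I)^{-1}H_i,\qquad\bar Y=\frac1n\sum_iY_i,\qquad r=\frac{\kappa^2}{1+\theta}.$$
The left side of (B.8) is at most $2\bar Y/\ell$. Since $M+\theta I\succeq(1+\theta)M$,
$$Y_i\preceq H_i^2/\theta,\qquad Y_i\preceq rM. \tag{B.9}$$
If $h>N^2$, then $2\bar Y/\ell\preceq2N^2\ell M\preceq2h(M+B)$, as required.

For $h\le N^2$, put $k=\min\{N,\lceil N^2/h\rceil\}$ and $b=\rho r/k$. We claim that, except with probability $1/(8\kappa^2)$,
$$\bar Y\preceq\frac2k\sum_{j=1}^kY_{i_j}+bM. \tag{B.10}$$
For $k<\rho$ this follows from (B.9).

For $k\ge\rho$ we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It implies that independent $d\times d$ matrices $0\preceq X_j\preceq RI$ with $\sum_j\mathbb EX_j=kI$ satisfy $\sum_jX_j\succeq\frac k2I$, except with probability $de^{-k/(8R)}$. Take
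$$X_j=(\bar Y+bM)^{-1/2}(Y_{i_j}+bM)(\bar Y+bM)^{-1/2},\qquad R=1+k/\rho.$$
The conclusion implies (B.10), and the failure probability is at most $de^{-\rho/16}=1/(8\kappa^2)$. There are fewer than $\kappa^2$ levels to consider, so (B.10) holds for all of them with probability at least $7/8$.

The definition of $B$ gives $\sum_{j\le k}H_{i_j}^2\preceq\ell k^2B$. Combining this with (B.9) and (B.10),
$$\frac2\ell\bar Y\preceq\frac{4k}\theta B+\frac{2\rho N^2}{k(1+\theta)}\,\ell M.$$
Since $k\le2N^2/h$, we have $k/\theta\le2h$. We also have $k(1+\theta)\ge N^2/h$. For $h\ge N$ this is because $k\ge N^2/h$, and for $h<N$ it is because $k\theta=N^3/h^2$. This proves (B.8). $\square$

*Proof of Lemma 1(a)–(c).* Consider a step of level $h$. The two parts of Procedure 1 are conditionally independent, so their variances add.

The first part is exact if $h\ge n$. Otherwise its variance in the $R_h^{-1}$-norm is at most $1/(\Gamma h)$ times the corresponding summand in Lemma 7.

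By (3.1), the variance of the second part in this norm is at most
$$\frac{h^2}\lambda\sum_{\alpha:\,\tau_\alpha>\Gamma h}\frac{\tau_\alpha}{\Gamma h}\cdot\frac\lambda{\tau_\alpha^2}\|r\|_{B_\alpha}^2\le\frac1\Gamma\|r\|_B^2=\frac1\Gamma\|\Phi_2(\bar u_s)-\Phi_2(\bar u_{s-h})\|^2,$$
where $r$ is the vector in Procedure 1. Lemmas 5 and 7 now give
$$\mathbb E\sum\nolimits_s^{(h)}\|\eta_s\|_{R_h^{-1}}^2\le\frac{C\rho J^2}\Gamma\,\mathbb ES.$$
Apply Cauchy–Schwarz and Lemma 6 to each of the at most $J$ levels in (B.5). By the choice of $\Gamma$,
$$\Big|\mathbb E\sum_t\langle e_t,m_t^x\rangle\Big|\le CJ^4\sqrt{\rho/\Gamma}\ \mathbb ES\le\tfrac18\mathbb ES.$$
All expectations are finite, since an epoch has finitely many outcomes.

Lemma 4 and the convexity of $F$ yield
$$\mathbb E[F(x^+)-F(x^*)]\le\frac{\bar A+\varphi T/2}{\bar A+\varphi T}\,\delta_0\le\Big(1-\frac{\varphi T}{4J}\Big)\delta_0,$$
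where we used $\bar A+\varphi T\le2J$. This is (4.2). $\square$

## C. Proof of Lemma 1(d)

We keep the notation of Appendix B, with $u=x$, $W=\Lambda I$ and $\Lambda=\Gamma n\kappa$. The velocity is now $v=\Delta x$, and
$$S=\mathcal E_W(v)+\sum_t\mathsf D(x_{t-1},\bar x_t)+\varphi\sum_t\mathsf D(x^*,\bar x_t).$$
All random quantities in an epoch are bounded.

**Descent.** The bounds (B.3) still hold, because $\Delta x_t=v_t$ and $x_t-\bar x_t=\Delta v_t$. Inequality (B.4) holds with $e_t+nq_t$ in place of $e_t$. Sum it with weight $1$ on $y=x_{t-1}$ and weight $\varphi$ on $y=x^*$. The remaining estimates of Lemma 4 use only (B.2), (B.3) and Lemma 3(3). They give
$$\delta_T+\varphi\sum_t\delta_t+\frac S8\le\Big(1+\frac{\varphi T}2\Big)\delta_0-\sum_t\langle e_t+nq_t,m_t\rangle. \tag{C.1}$$
The proofs of (B.5), (B.6) and $\varphi\sum_t\|x_t-x^*\|_M^2\le5S$ also carry over unchanged.

**The damping term.** Put $Q=\frac n\kappa\,\mathbb E\sum_t\|c_t\|^2$. Fix the past and the index $i$, and let $p=c_t/(2\kappa)$. The vector $p$ does not depend on $\theta$. Integrating along the segment gives
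$$\begin{aligned}
\mathbb E_\theta\langle q_t,\Delta\bar x_t\rangle
&=\big(f_i(\bar x_t+p)-f_i(\bar x_t)\big)-\big(f_i(\bar x_{t-1}+p)-f_i(\bar x_{t-1})\big)\\
&\ge\langle c_t,p\rangle-\kappa\|p\|^2=\frac{\|c_t\|^2}{4\kappa}.
\end{aligned}$$
The inequality holds because $\nabla f_i$ is $\kappa$-Lipschitz in the Euclidean norm. Assumption 1 also gives
$$\|q_t\|\le\|q_t\|_{M^{-1}}\le\kappa\|p\|_M\le\|c_t\|/2.$$

Now decompose
$$m_t=\Delta\bar x_t+(\Delta v_t-\Delta v_{t-1})+\varphi(x_t-x^*).$$
The middle terms satisfy $\sum_t\|\Delta v_t-\Delta v_{t-1}\|^2\le4S/\Lambda$. Since $\chi\ge n\kappa$, we have $T\ge\Gamma n\kappa$, and hence $n\kappa\varphi\le1/\Gamma$. Apply Cauchy–Schwarz in the Euclidean norm to the middle terms and in the $M$-norm to the last terms. This gives
$$-n\,\mathbb E\sum_t\langle q_t,m_t\rangle\le-\frac Q4+\Big(\frac1{\sqrt\Gamma}+\frac{\sqrt{5n\kappa\varphi}}2\Big)\sqrt{Q\,\mathbb ES}\le-\frac Q4+\frac3{\sqrt\Gamma}\sqrt{Q\,\mathbb ES}. \tag{C.2}$$

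**The sampling error.** Only levels $h<n$ contribute. Split each gradient difference over $h$ steps into $h$ consecutive differences. By Cauchy–Schwarz,
$$\mathbb E\sum\nolimits_s^{(h)}\|\eta_s\|^2\le\frac1{\Gamma h}\cdot h\,\mathbb E\sum_t\|c_t\|^2=\frac{\kappa Q}{\Gamma n}.$$
By (B.6) and $h<n$,
$$\mathbb E\sum\nolimits_s^{(h)}\|\omega_s\|^2\le\frac{CJ^2n}{\Gamma\kappa}\,\mathbb ES.$$
Summing over the levels in (B.5) gives
$$\Big|\mathbb E\sum_t\langle e_t,m_t\rangle\Big|\le\frac{CJ^2}\Gamma\sqrt{Q\,\mathbb ES}. \tag{C.3}$$

By the choice of $\Gamma$, the right sides of (C.2) and (C.3) add up to at most
$$-\frac Q4+\frac14\sqrt{Q\,\mathbb ES}\le\frac{\mathbb ES}{16}.$$
So (C.1) and convexity give the contraction factor $(1+\varphi T/2)/(1+\varphi T)$, which implies (4.2). $\square$

## D. Proof of Theorems 2, 3 and 4

*Proof of Theorems 2 and 3.* Run $\lceil2^{16}J^4\ln(8/\varepsilon)\rceil$ epochs, each started at the previous output. By Lemma 1 and Markov's inequality, the failure probability is at most $1/8$. Setting (b) adds at most $1/8$ for the choice of $i_1,\dots,i_N$.

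An epoch has at most $T/h$ steps of level $h$. In expectation, each of them uses:

- at most $2\Gamma h$ gradients in the first part of Procedure 1;
- at most $3\sum_{j\le N}\Gamma h/j$ gradients for squared Hessians, in setting (b);
- at most $\Gamma h/N$ products in settings (a) and (b) with $N<\bar N$, and none otherwise;
- four further gradients, in Algorithm 2.

An epoch thus uses $n+\tilde O(T)$ gradients, $T$ proximal steps, and either $\tilde O(T/N)$ products or none. Here $T=\tilde O(\sqrt{\lambda\chi})$.

Settings (a) and (b) give Theorem 2. Setting (c) gives the first bound of Theorem 3. For the second, run Algorithm 2 with $\max\{\chi,n\kappa\}$ in place of $\chi$, which preserves Assumption 1. $\square$

*Proof of Theorem 4.* Let $N=\min\{\bar N,\lfloor w\rfloor\}$. Each class contains the instances of Theorem 1, and $G+wP\ge G+NP$. This gives the lower bound in all four cases.

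For the upper bound, either $N=\bar N$ and $P=0$, or $w\le2N$. So whenever Theorem 2 applies, it has cost $\tilde O(n+\sqrt{N\kappa\chi})$. This proves case 2.

In case 1, apply Theorem 2 with $\max\{\chi,\bar N/N\}$ in place of $\chi$. The additional cost is $\tilde O(\sqrt{\bar N\kappa})\le\tilde O(\sqrt{n\kappa})$.

In case 3, the expression (4.3) is of order $n+\sqrt\chi$. In case 4 it is of order $\sqrt{n\kappa\chi}$, which is at least $n\kappa$. Theorem 3 attains both. $\square$
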